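# Sharp conditions for two-sided preconditioning of a general split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the CQ algorithm for a consistent general split feasibility problem when the metrics of both the domain and the range change at every iteration. The metrics are uniformly bounded and uniformly positive, and the usual stepsize restriction holds with a margin. Let $\varepsilon_n$ and $\delta_n$ be nonincreasing bounds for the distances of the two metrics from reference metrics, which are fixed or vary in a controlled way. In Hilbert spaces, the CQ iterates converge weakly if $\sum_n\varepsilon_n^2(1/n+\delta_n^2)<\infty$. If the domain is finite dimensional, they converge as soon as $\varepsilon_n\delta_n=O(n^{-1/2})$. No switching rule, error bound or Kurdyka–Łojasiewicz property is needed. Both conditions on $(\varepsilon_n,\delta_n)$ are exact: whenever the first or the second fails, some problem and some admissible metrics give unbounded iterates, in $\ell^2$ or in $\mathbb R^3$, respectively.

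**MSC:** 47J25; 65K05; 90C25

**Keywords:** general split feasibility problem; CQ algorithm; preconditioning; variable metric; oblique projection

## 1 Introduction

A change of metric is a standard remedy for the slow convergence of projection methods; see [1] for the projected Landweber method. Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem [2] asks for a point of
$$S=\{u\in C\mid Au\in Q\},$$
and Byrne's CQ algorithm [3] for it reads
$$u_{n+1}=P_C\big[u_n-\gamma A^*(I-P_Q)Au_n\big].$$

Wang, Zhou and Zhou [4] considered the general split feasibility problem (GSFP), in which a continuous operator $g$ is also given:
$$\text{find } x^*\in H_1 \text{ with } g(x^*)\in C \text{ and } Ag(x^*)\in Q. \tag{1.1}$$
They applied a preconditioned CQ iteration to $u_n=g(x_n)$. Their Theorem 3.1 concerns a fixed preconditioner. Their Theorem 3.2 concerns variable metrics, with changes governed by a switching rule modelled on that of Bertsekas and Gafni [5]. Both arguments extract norm convergent subsequences, and so are finite dimensional in nature.

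The general theory of variable metrics $G_n$ on $H_1$ follows two lines. Combettes and Vũ [6, 7] obtained weak convergence under the condition
$$G_{n+1}\preceq(1+\eta_n)G_n,\qquad \eta_n\ge0,\quad \sum_n\eta_n<\infty. \tag{1.2}$$
Summability conditions of this kind also underlie [8, 9] and the recent work [10]. Alternatively, uniformly bounded metrics can be handled under the Kurdyka–Łojasiewicz inequality [11, 12], provided that one fixed objective decreases along the iterates.

The metric $W_n$ of $H_2$ may vary too, as it does when several constraints receive iteration-dependent weights [13]. The objective $\frac12\min_{q\in Q}\|Au-q\|_{W_n}^2$ then changes with $n$. If both metrics move, there is in general neither a fixed norm in which the iterates approach $S$ monotonically nor a fixed objective that they decrease. We study this situation for the scheme
$$u_{n+1}=P_C^{G_n}\big[u_n-\gamma_nG_n^{-1}A^*W_n(I-P_Q^{W_n})Au_n\big]. \tag{1.3}$$

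Assume that $S\ne\emptyset$ and that the standard bounds (A1) of Section 3 hold. In the simplest setting, $\|G_n-\bar G\|\le\varepsilon_n$ and $\|W_n-\bar W\|\le\delta_n$ for fixed metrics $\bar G,\bar W$ and nonincreasing sequences $\varepsilon_n,\delta_n$. We prove that weak convergence is guaranteed for all such problems and metrics in Hilbert spaces if and only if
$$\sum_{n\ge1}\varepsilon_n^2\Big(\frac1n+\delta_n^2\Big)<\infty. \tag{1.4}$$
Convergence is guaranteed for all of them with $\dim H_1<\infty$ if and only if
$$\sup_{n\ge1}\sqrt n\,\varepsilon_n\delta_n<\infty. \tag{1.5}$$
Thus the two metrics interact through the product of their deviations. For example, in finite dimension both may oscillate with amplitude $n^{-1/4}$, and no smaller common exponent is safe. The sufficiency theorems allow moving reference metrics and contain the case (1.2). To our knowledge, no exact criterion for this interaction was previously available.

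Some ingredients have precedents. Absorbing relative errors quadratically is familiar from the square-summable criterion of Han and He [14] for proximal methods. Our geometric estimate builds on the mean width method for self-contracted curves [15, 16]; see [17] for such curves in normed spaces. Under (1.5), however, the iterates can have infinite length, so the geometry can only be applied to a suitably selected subsequence.

Section 2 contains the auxiliary propositions. Section 3 states the algorithm and proves that (1.4) and (1.5) are sufficient. Section 4 proves that they are necessary, and Section 5 closes with some remarks.

## 2 Preliminaries

A *metric* on a Hilbert space is a bounded self-adjoint operator $G$ with $G\succeq\mu I$ for some $\mu>0$. We write $\|x\|_G^2=\langle x,Gx\rangle$. The projection onto $C$ in this norm is $P_C^G$, and $P_C=P_C^I$.

**Proposition 2.1**

(i) *A point $z\in C$ equals $P_C^Gx$ if and only if $\langle G(x-z),y-z\rangle\le0$ for all $y\in C$.*

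(ii) *If $\|x'-x\|\le\varepsilon\|x\|$, there is a self-adjoint $G$ with $\|G-I\|\le\varepsilon$ and $Gx=x'$.*

*Proof* Part (i) is the usual characterization of a projection. In (ii), take $G=I$ if $x'=x$. Otherwise take $G=I+(\|x'-x\|/\|x\|)R$, where $R$ is a reflection, or the identity, carrying the direction of $x$ to that of $x'-x$. □

We shall also use Hardy's inequality [18]: for nonnegative numbers $w_n$,
$$\sum_{j=1}^T\Big(\frac1j\sum_{n=1}^jw_n\Big)^2\le4\sum_{n=1}^Tw_n^2. \tag{2.1}$$

The next two propositions are needed only in finite dimension. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$.

**Proposition 2.2** *For every integer $m\ge0$ and $\eta\in(0,1]$ there is $\Lambda=\Lambda(m,\eta)\ge1$ with the following property. Let $U\subseteq\mathbb B$ be nonempty and convex, let $f_0,\dots,f_N$ be affine functions on $\mathbb R^m$, and let $F_0:U\to\mathbb R$ be convex with $F_0\ge f_0$. Put $F_k=\max\{F_{k-1},f_k\}$ and $s_k=\max_{\mathbb B}|f_k-f_{k-1}|$. Then*
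$$\sum_{k=1}^N\sup_U(F_k-F_{k-1})\le\eta\sum_{k=1}^Ns_k+\Lambda\sup_U(F_N-F_0). \tag{2.2}$$
*In particular, any points $y_0,\dots,y_N\in\mathbb B$ satisfy*
$$\sum_{k=0}^{N-1}\operatorname{dist}\big(y_k,\operatorname{conv}\{y_{k+1},\dots,y_N\}\big)\le\eta\sum_{k=0}^{N-1}\|y_{k+1}-y_k\|+2\Lambda. \tag{2.3}$$

*Proof* Inequality (2.3) follows from (2.2) with $U=\mathbb B$, $f_k(v)=\langle v,y_{N-k}\rangle$ and $F_0=f_0$. To prove (2.2), write
$$\beta_k=\sup_U(F_k-F_{k-1}),\qquad\sigma_{ij}=\sum_{k=i+1}^js_k,\qquad\omega_{ij}=\sup_U(F_j-F_i),$$
and note that $0\le\beta_k\le s_k$. We use induction on $m$. For $m=0$ the sum telescopes and $\Lambda=1$ works. For $m\ge1$ put
$$\Lambda'=\Lambda(m-1,\eta/12),\qquad\rho=\frac{\eta}{8\Lambda'},\qquad\tau=\frac{\eta}{2\Lambda'+2}.$$
Call a subset of $\mathbb B$ *thin* if it lies within distance $\rho$ of an affine hyperplane meeting $\mathbb B$. A convex set that is not thin has volume at least $\rho^m/m!$. Indeed, it contains a simplex in which each vertex after the first is farther than $\rho$ from the affine hull of the preceding ones.

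*Step 1: $U$ is thin.* After a rotation, $|v_m-c|\le\rho$ on $U$ for some $|c|\le1$. Subtracting $f_0$ from all functions, we may assume $f_0=0$. Let $\pi$ delete the last coordinate, and define
$$f_k'(v')=f_k(v',c)+\rho\sigma_{0k},\qquad F_0'(v')=\inf\{F_0(v)\mid v\in U,\ \pi v=v'\}.$$
Then $F_0'$ is convex on $\pi U$ and $F_0'\ge0=f_0'$. Mark by primes the quantities associated with these data. We have $s_k'\le3s_k$, and for $v\in U$ and $j\le k$,
$$0\le(f_k'-f_j')(\pi v)-(f_k-f_j)(v)\le2\rho\sigma_{jk}.$$
The left inequality and $F_0'(\pi v)\le F_0(v)$ give $\beta_k\le\beta_k'$. The right inequality with $j=0$ gives $\omega_{0N}'\le\omega_{0N}+2\rho\sigma_{0N}$. By the induction hypothesis,
$$\sum_{k=1}^N\beta_k\le\frac\eta4\sigma_{0N}+\Lambda'(\omega_{0N}+2\rho\sigma_{0N})=\frac\eta2\sigma_{0N}+\Lambda'\omega_{0N}.$$

*Step 2: general $U$.* For $i<j$ consider the convex set
$$U_{ij}=\{v\in U\mid F_i(v)-f_i(v)\le\sigma_{ij}\}.$$
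Outside $U_{ij}$ we have $F_i=F_{i+1}=\dots=F_j$. If $U_{ij}$ is thin, Step 1 applied on $U_{ij}$ to $F_i,f_i,\dots,f_j$ therefore gives
$$\sum_{k=i+1}^j\beta_k\le\frac\eta2\sigma_{ij}+\Lambda'\omega_{ij}. \tag{2.4}$$
This holds trivially if $U_{ij}$ is empty.

Starting from $i=0$, let $j>i$ be the first index for which $U_{ij}$ is not thin. Call $(i,j]$ a full block, and repeat from $j$. A final block $(i,N]$ may remain, and it satisfies (2.4). For a full block, (2.4) on $(i,j-1]$ and $\beta_j\le\omega_{ij}$ give
$$\sum_{k=i+1}^j\beta_k\le\frac\eta2\sigma_{ij}+(\Lambda'+1)\omega_{ij}.$$
If $\omega_{ij}\le\tau\sigma_{ij}$, the right side is at most $\eta\sigma_{ij}$.

Otherwise $(f_k-F_i)(v_0)>\tau\sigma_{ij}$ for some $v_0\in U$ and $k\in(i,j]$. The concave function $f_k-F_i$ is at least $-2\sigma_{ij}$ on $U_{ij}$. Hence it is at least $\tau\sigma_{ij}/2$ on $(1-\tau/6)v_0+(\tau/6)U_{ij}$. With $c_0=(\tau/2)(\tau\rho/6)^m/m!$ we obtain
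$$\int_U(F_j-F_i)\ge c_0\sigma_{ij}\ge c_0\sum_{k=i+1}^j\beta_k.$$
These integrals add up to at most $\int_U(F_N-F_0)\le2^m\omega_{0N}$. Summing over all blocks proves (2.2) with $\Lambda=\Lambda'+2^m/c_0$. □

**Proposition 2.3** *Let $C\subseteq\mathbb R^m$ be convex, and let $\varphi:C\to[0,\infty)$ be convex and vanish somewhere. Let $z_k\in C$ and $\lambda_{k+1}\ge q\lambda_k>0$ for $k\ge0$, where $q>1$. Put*
$$\zeta_k=\lambda_k\varphi(z_k),\qquad E_k=\inf_{y\in C}\big\{\|z_k-y\|+\lambda_k\varphi(y)\big\}.$$
*Suppose that, for some $L>0$ and all $k$,*
$$\|z_{k+1}-z_k\|\le L\zeta_k,\qquad\zeta_{k+1}\le\tfrac12\zeta_k+LE_k. \tag{2.5}$$
*Then $\sum_k\zeta_k<\infty$.*

*Proof* After a translation, $0\in C$ and $\varphi(0)=0$. Set
$$M_k=\max\{1,\|z_0\|,\dots,\|z_k\|\},\quad y_k=\frac{z_k}{M_k},\quad\beta_k=\frac{\zeta_k}{M_k},\quad e_k=\frac{E_k}{M_k}.$$
Then $y_k\in\mathbb B$ and $e_k\le1$. From (2.5),
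$$M_{k+1}\le(1+L\beta_k)M_k,\qquad\|y_{k+1}-y_k\|\le2L\beta_k,\qquad\beta_{k+1}\le\tfrac12\beta_k+Le_k. \tag{2.6}$$
Fix $N$ and let $B=\sum_{k=0}^N\beta_k$. The last inequality yields
$$B\le2\beta_0+2L\sum_{k=0}^Ne_k. \tag{2.7}$$

For $j\ge k$, the point $M_ky_j$ lies on the segment $[0,z_j]\subseteq C$. Convexity gives $\lambda_k\varphi(M_ky_j)\le M_kq^{k-j}\beta_j$. Fix an integer $J\ge1$, and for $k\le N-J$ let
$$Y_k=\operatorname{conv}\{y_{k+iJ}\mid i\ge1,\ k+iJ\le N\}.$$
Testing the infimum $E_k$ on $M_kY_k$, we find
$$e_k\le\operatorname{dist}(y_k,Y_k)+\sum_{j=k+J}^Nq^{k-j}\beta_j.$$
Apply (2.3) to each residue class modulo $J$. By (2.6), each class forms a polygon of length at most $2LB$. Using $e_k\le1$ for the last $J$ indices, we get
$$\sum_{k=0}^Ne_k\le J+2J\Lambda(m,\eta)+\Big(2JL\eta+\frac{q^{-J}}{1-q^{-1}}\Big)B.$$
Choose first $J$ and then $\eta$ so that the coefficient of $B$ is at most $1/(4L)$. Then (2.7) bounds $B$ independently of $N$, so $\sum\beta_k<\infty$. By (2.6), $\{M_k\}$ is bounded, and hence $\sum\zeta_k<\infty$. □

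## 3 Main results

Throughout this section $S\neq\emptyset$. We put $\varphi(u)=\operatorname{dist}(Au,Q)$, which is convex and $\|A\|$-Lipschitz.

### 3.1 The CQ algorithm with two variable metrics

Let $g^{-1}:C\to H_1$ be a right inverse of $g$, that is, $g(g^{-1}(u))=u$ for $u\in C$.

**Algorithm 3.1** Choose $u_1\in C$. For $n\ge1$, choose a metric $G_n$ on $H_1$, a metric $W_n$ on $H_2$ and a stepsize $\gamma_n$. Set $x_n=g^{-1}(u_n)$ and compute
$$p_n=W_n(I-P_Q^{W_n})Au_n,\qquad u_{n+1}=P_C^{G_n}\big[u_n-\gamma_nG_n^{-1}A^*p_n\big]. \tag{3.1}$$

The choices may depend on the iterates in any way, subject to two assumptions.

**(A1)** There are $0<\mu\le\nu$ and $\kappa\in(0,2)$ such that, for all $n$,
$$\mu I\preceq G_n\preceq\nu I,\qquad\mu I\preceq W_n\preceq\nu I,\qquad\mu\le\gamma_n\le\nu,\qquad\gamma_nA^*W_nA\preceq\kappa G_n.$$

**(A2)** There are metrics $\bar G_n,\bar W_n$ between $\mu I$ and $\nu I$, a nonincreasing sequence $\varepsilon_n\ge0$ and a bounded sequence $\delta_n\ge0$ such that
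$$\|G_n-\bar G_n\|\le\varepsilon_n,\quad\bar G_{n+1}\preceq\bar G_n,\qquad\|W_n-\bar W_n\|\le\delta_n,\quad\bar W_{n+1}\preceq(1+\delta_n^2)\bar W_n.$$

The reference metrics $\bar G_n,\bar W_n$ are used only in the analysis.

**Remark 3.1** It is enough that $\{\bar G_n\}$ satisfy (1.2). Dividing $G_n$, $\bar G_n$ and $\gamma_n$ by $\prod_{j<n}(1+\eta_j)$ leaves (3.1) unchanged and restores (A1) and (A2) with a smaller $\mu$. In particular, condition (1.2) on $\{G_n\}$ itself is the case $\varepsilon_n=0$.

**Remark 3.2** For $W_n=I$ and $D_n=G_n^{-1}$, (3.1) is the iteration of [4] with the orthogonal projection onto $Q$. This is the choice made in the experiments of [4], and for it the inverse strong monotonicity used in the proofs there is valid.

For an oblique projection, the factor $W_n$ in $p_n$ cannot be left out as it is in [4]. Take $A=I$, $C=\mathbb R(-2,1)$, $Q=\mathbb R\times\{0\}$, $G=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and $W=G^{-1}$. Then $(I-P_Q^W)y=y_2(1,1)$. Without the factor, the iteration becomes $u_{n+1}=(1+\gamma/5)u_n$, which diverges for every $\gamma>0$ and $u_1\ne0$.

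From now on, $K$ denotes positive constants that may change from line to line but do not depend on iteration indices or on the comparison point $y$. Put
$$d_n=\|u_{n+1}-u_n\|,\qquad\psi_n=\min_{q\in Q}\|Au_n-q\|_{\bar W_n},\qquad R_n(y)=\|u_n-y\|_{\bar G_n}^2.$$
Note that $\sqrt\mu\,\varphi(u_n)\le\psi_n\le\sqrt\nu\,\varphi(u_n)$.

**Lemma 3.1** *Under* (A1) *and* (A2) *there are $a,b>0$ such that, for all $n\ge1$ and $y\in C$,*
$$\psi_{n+1}^2+ad_n^2\le(1+b\delta_n^2)\psi_n^2, \tag{3.2}$$
$$R_{n+1}(y)+a\psi_n^2\le R_n(y)+b\varphi(y)^2+b\varepsilon_nd_n\sqrt{R_n(y)}. \tag{3.3}$$

*Proof* We drop the index $n$ where possible. Let
$$\Delta=u_{n+1}-u_n,\qquad r=(I-P_Q^W)Au_n,\qquad\bar r=(I-P_Q^{\bar W})Au_n.$$
Thus $p=Wr$, and each of $\|r\|$, $\|\bar r\|$, $\|p\|$ lies between two fixed positive multiples of $\psi$. Proposition 2.1(i) gives
$$\langle G\Delta+\gamma A^*p,\,u_{n+1}-y\rangle\le0,\qquad y\in C. \tag{3.4}$$
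Taking $y=u_n$, we obtain
$$\|\Delta\|_G^2\le-\gamma\langle p,A\Delta\rangle,\qquad d\le K\psi. \tag{3.5}$$

Adding the characterizations of the two projections onto $Q$ gives $\langle Wr-\bar W\bar r,r-\bar r\rangle\le0$, that is,
$$\|r-\bar r\|_W^2\le\langle(\bar W-W)\bar r,r-\bar r\rangle.$$
Hence $\|r-\bar r\|\le K\delta\psi$ and $\|p-\bar W\bar r\|\le K\delta\psi$. By (3.5) and (A1),
$$\begin{aligned}\|\bar r+A\Delta\|_{\bar W}^2&\le\psi^2+2\langle p,A\Delta\rangle+\|A\Delta\|_W^2+K\delta\psi d\\&\le\psi^2-\frac{2-\kappa}{\gamma}\|\Delta\|_G^2+K\delta\psi d.\end{aligned}$$
Since $Au_n-\bar r\in Q$, (A2) gives $\psi_{n+1}^2\le(1+\delta^2)\|\bar r+A\Delta\|_{\bar W}^2$. Young's inequality and the boundedness of $\{\delta_n\}$ now yield (3.2).

For $y\in C$, Proposition 2.1(i) with the test point $P_QAy$ gives
$$\langle p,Au_n-Ay\rangle\ge\|r\|_W^2-\|p\|\varphi(y).$$
Moreover, by (A1),
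$$-2\gamma\langle p,A\Delta\rangle\le\kappa\gamma\|r\|_W^2+\frac\gamma\kappa\|A\Delta\|_W^2\le\kappa\gamma\|r\|_W^2+\|\Delta\|_G^2.$$
Combining these two estimates with (3.4), we get
$$\begin{aligned}\|u_{n+1}-y\|_G^2-\|u_n-y\|_G^2&=2\langle G\Delta,u_{n+1}-y\rangle-\|\Delta\|_G^2\\&\le-(2-\kappa)\gamma\|r\|_W^2+K\psi\varphi(y).\end{aligned}$$
Replacing $G$ by $\bar G$ changes the left side by at most $\varepsilon d(2\|u_n-y\|+d)$. Since $d\le K\psi\le K(\|u_n-y\|+\varphi(y))$, this change is at most
$$K\varepsilon d\sqrt{R_n(y)}+K\psi\varphi(y).$$
Young's inequality for $\psi\varphi(y)$ and $\bar G_{n+1}\preceq\bar G_n$ give (3.3). □

### 3.2 Convergence in Hilbert spaces

**Theorem 3.1** *Suppose that $S\ne\emptyset$, that* (A1) *and* (A2) *hold, and that*
$$\sum_{n\ge1}\varepsilon_n^2\Big(\frac1n+\delta_n^2\Big)<\infty.$$
*Then the sequence $u_n=g(x_n)$ of Algorithm 3.1 converges weakly to a point of $S$, and $\sum_n\varphi(u_n)^2<\infty$.*

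*Proof* Define weights by
$$t_1=1,\qquad t_{n+1}=\frac{1+t_n}{1+b\delta_n^2}.$$
Then $1/K\le t_n\le n$, and therefore
$$\frac1{t_{n+1}}\le\frac K{t_n}\le K\log\Big(1+\frac1{t_n}\Big)=K\Big(\log\frac{t_{n+1}}{t_n}+\log(1+b\delta_n^2)\Big).$$
For every $N$ it follows that
$$\sum_{n=1}^N\frac1{t_{n+1}}\le K\Big(\log(N+1)+\sum_{n=1}^N\delta_n^2\Big)\le K\sum_{n=1}^N\Big(\frac1n+\delta_n^2\Big).$$
As $\varepsilon_n^2$ is nonincreasing, summation by parts shows that $\sum_n\varepsilon_n^2/t_{n+1}<\infty$.

For $z\in S$ put $V_n(z)=R_n(z)+\frac a2t_n\psi_n^2$. Multiply (3.2) by $\frac a2t_{n+1}$ and add (3.3) with $y=z$. This gives
$$\begin{aligned}V_{n+1}(z)+\frac a2\psi_n^2&\le V_n(z)+b\varepsilon_nd_n\sqrt{R_n(z)}-\frac{a^2}2t_{n+1}d_n^2\\&\le\Big(1+\frac{b^2\varepsilon_n^2}{2a^2t_{n+1}}\Big)V_n(z).\end{aligned}$$
Hence $V_n(z)$ converges and $\sum\psi_n^2<\infty$. In particular, $\{u_n\}$ is bounded. Its weak cluster points lie in $S$, because $C$ is weakly closed and $\varphi$ is weakly lower semicontinuous.

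We conclude as in [6]. The monotone sequence $\bar G_n$ converges strongly to a metric $\bar G\succeq\mu I$. If $z$ and $z'$ are weak cluster points, then
$$V_n(z)-V_n(z')=\langle2u_n-z-z',\bar G_n(z'-z)\rangle$$
converges. Along the two subsequences its limits are $-\|z-z'\|_{\bar G}^2$ and $\|z-z'\|_{\bar G}^2$. Thus $z=z'$. □

Norm convergence cannot be asserted here, since (3.1) includes alternating projections [19].

### 3.3 Convergence in finite dimension

Under (1.5) the series in the preceding proof may diverge, and that argument no longer gives even boundedness. We instead compare the iterates with arbitrary points of $C$, over time intervals of geometrically increasing length.

**Theorem 3.2** *Suppose that $\dim H_1<\infty$, that $S\ne\emptyset$, that* (A1) *and* (A2) *hold, and that*
$$\sup_{n\ge1}\sqrt n\,\varepsilon_n\delta_n<\infty.$$
*Then the sequence $u_n=g(x_n)$ of Algorithm 3.1 converges to a point of $S$, and $\sum_n\varphi(u_n)^2<\infty$.*

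*Proof* Put $w_n=\varepsilon_nd_n$. For a starting index $i\ge1$ and for $j\ge0$, write
$$\Psi_j=\sum_{n=i}^{i+j-1}\psi_n^2,\qquad\Omega_j=\sum_{n=i}^{i+j-1}w_n.$$

*Step 1: estimates on one interval.* Let $y\in C$ and $X=\max_{0\le l\le j}R_{i+l}(y)$. Summing (3.3) gives
$$R_{i+l}(y)+a\Psi_l\le R_i(y)+bj\varphi(y)^2+b\Omega_j\sqrt X,\qquad0\le l\le j.$$
Hence $X\le2R_i(y)+2bj\varphi(y)^2+b^2\Omega_j^2$, and so
$$\|u_{i+j}-y\|^2+\Psi_j\le K\big(\|u_i-y\|^2+j\varphi(y)^2+\Omega_j^2\big). \tag{3.6}$$

Next multiply (3.2) by $\varepsilon_n^2$. Since $\varepsilon_{n+1}\le\varepsilon_n$ and $\varepsilon_n^2\delta_n^2\le K/n$,
$$\varepsilon_{n+1}^2\psi_{n+1}^2+aw_n^2\le\varepsilon_n^2\psi_n^2+\frac Kn\psi_n^2.$$
Summation gives
$$\sum_{n=i}^{i+j-1}w_n^2\le K\Big(\psi_i^2+\frac{\Psi_j}i\Big). \tag{3.7}$$
Take $y=u_i$ in (3.6), and bound $\Omega_j^2$ by the Cauchy–Schwarz inequality and (3.7). We find
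$$\|u_{i+j}-u_i\|^2+\Psi_j\le Kj\psi_i^2+K\frac ji\Psi_j.$$
Fix $\theta\in(0,1]$ such that $K\theta\le1/2$ for this last constant, and let $T=\lfloor\theta i\rfloor$. For $j\le T$ the last term can be absorbed into the left side. Together with (3.7), this yields
$$\max_{0\le j\le T}\|u_{i+j}-u_i\|^2+\Psi_T\le Ki\psi_i^2,\qquad\sum_{n=i}^{i+T-1}w_n^2\le K\psi_i^2. \tag{3.8}$$

*Step 2: choice of the next starting index.* Let $\tau\in(0,\theta/4)$; the constants $K$ in this step do not depend on $\tau$. For large $i$, let $i^+$ minimize $\psi_n$ over the integers $n\in[(1+\tau)i,\,i+T]$. Put
$$E(i)=\inf_{y\in C}\big\{\|u_i-y\|+\sqrt i\,\varphi(y)\big\}.$$
If $2\tau i+2\le j\le T$, at least $j/2$ of the indices occurring in $\Psi_j$ belong to that interval. Since $j\le i$, (3.6) gives
$$j\psi_{i^+}^2\le K\big(E(i)^2+\Omega_j^2\big).$$
Divide by $j^2$ and sum over these $j$. By (2.1) and (3.8), $\sum_j(\Omega_j/j)^2\le K\psi_i^2$. Also $\sum_jj^{-2}\le1/(2\tau i)$, while $\sum_jj^{-1}\to\log(\theta/(2\tau))$ as $i\to\infty$. Therefore there is $i_0=i_0(\tau)$ such that
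$$\psi_{i^+}^2\log\frac\theta{4\tau}\le K\Big(\frac{E(i)^2}{\tau i}+\psi_i^2\Big),\qquad i\ge i_0.$$
Recall that $i^+\le2i$ and that $\psi_n$ is comparable to $\varphi(u_n)$. Fixing $\tau$ small enough, we arrive at
$$\sqrt{i^+}\,\varphi(u_{i^+})\le\frac12\sqrt i\,\varphi(u_i)+\frac{E(i)}{2\sqrt\tau},\qquad i\ge i_0. \tag{3.9}$$

*Step 3: summation over the intervals.* Define $i_{k+1}=i_k^+$, $z_k=u_{i_k}$ and $\lambda_k=\sqrt{i_k}$. Then $\lambda_{k+1}\ge\sqrt{1+\tau}\,\lambda_k$, and (3.8) and (3.9) give (2.5). By Proposition 2.3, the numbers $\zeta_k=\sqrt{i_k}\,\varphi(u_{i_k})$ are summable. By (3.8),
$$\max_{i_k\le n\le i_{k+1}}\|u_n-z_k\|\le K\zeta_k,\qquad\sum_{n=i_k}^{i_{k+1}-1}\psi_n^2\le K\zeta_k^2.$$
Thus $\{u_n\}$ is a Cauchy sequence and $\sum\psi_n^2<\infty$. Its limit belongs to $C$ and is a zero of $\varphi$, so it lies in $S$. □

The two theorems have the following consequences.

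**Corollary 3.1** *Under the hypotheses of Theorem 3.2, if $g^{-1}$ is continuous, then $\{x_n\}$ converges to a solution of* (1.1). *Under those of Theorem 3.1, if $g^{-1}$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a solution of* (1.1).

*Proof* If $u^*\in S$ is the limit of $\{u_n\}$, then $x^*=g^{-1}(u^*)$ is the corresponding limit of $\{x_n\}$, and $g(x^*)=u^*$. □

The first assertion contains [4, Theorem 3.1], read in finite dimension and with the orthogonal projection onto $Q$. It is the case $G_n=D^{-1}$, $W_n=I$, $\varepsilon_n=\delta_n=0$.

**Corollary 3.2** *Let $S\neq\emptyset$ and let* (A1) *hold. Suppose that $\|W_{n+1}-W_n\|=O(1/n)$, or that $\|W_n-\bar W\|=O(n^{-1/2})$ for some metric $\bar W$.*

(i) *If $\dim H_1<\infty$, then $\{u_n\}$ converges to a point of $S$, with no further condition on $\{G_n\}$.*

(ii) *If $\|G_n-\bar G\|=O(1/\log n)$ for some metric $\bar G$, then $\{u_n\}$ converges weakly to a point of $S$.*

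*In both cases $\operatorname{dist}(Au_n,Q)=o(n^{-1/2})$.*

*Proof* Assumption (A2) holds with $\delta_n=Kn^{-1/2}$ and with $\bar W_n=W_n$ or $\bar W_n=\bar W$. In (i) take $\bar G_n=\mu I$ and $\varepsilon_n=\nu$. In (ii) take $\bar G_n=\bar G$ and $\varepsilon_n=K/\log(n+1)$. Theorems 3.2 and 3.1 then apply. By (3.2), $\psi_n^2\le K\psi_j^2$ for $n/2\le j\le n$. Hence $n\psi_n^2\le K\sum_{j\ge n/2}\psi_j^2\to0$. □

## 4 Sharpness and counterexamples

In this section $g=I$, $C=H_1$ and $\gamma_n=1$.

**Theorem 4.1** *Let $\{\varepsilon_n\}$ and $\{\delta_n\}$ be nonnegative and nonincreasing. In each of the following cases there are a problem with $S\ne\emptyset$, a starting point, and metrics satisfying* (A1) *and*
$$\|G_n-I\|\le\varepsilon_n,\qquad\|W_n-I\|\le\delta_n,$$
*for which $\|u_n\|\to\infty$.*

(i) *Condition* (1.4) *fails. One can take $H_1=H_2=\ell^2$ and $Q=\{0\}$.*

(ii) *Condition* (1.5) *fails. One can take $H_1=H_2=\mathbb R^3$.*

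*Proof* Multiplying both sequences by a small constant, we may assume $\varepsilon_1,\delta_1\le1/4$. We shall have $\|A\|\le1$, so (A1) will hold with $\kappa=5/3$.

*A common construction.* Let $B:X\to Y$ be a linear operator between Hilbert spaces with $\|B\|\le1$. Let $Q_0\subseteq Y$ be closed and convex with $0\in Q_0$. Consider an ordinary CQ orbit
$$r_n=(I-P_{Q_0})Bv_n,\qquad v_{n+1}=v_n-B^*r_n.$$
We enlarge the problem by setting
$$H_1=X\times\mathbb R^2,\quad H_2=Y\times\mathbb R,\quad A(v,s,t)=(Bv,s),\quad Q=Q_0\times\{0\}.$$
Then $0\in S$. Define $u_n=(v_n,s_n,t_n)$ by $s_1=t_1=0$ and
$$s_{n+1}=(-1)^n\delta_n\|r_n\|,\qquad t_{n+1}=t_n+\varepsilon_n\big\|(v_{n+1}-v_n,\,s_{n+1}-s_n)\big\|.$$

We check that this is an orbit of (3.1). Proposition 2.1(ii) provides $W_n$ with $\|W_n-I\|\le\delta_n$ and
$$W_n(r_n,s_n)=(r_n,\,s_n-s_{n+1}).$$
The right side is normal to $Q$ at $(P_{Q_0}Bv_n,0)$. By Proposition 2.1(i), this point is $P_Q^{W_n}Au_n$. Hence $p_n=(r_n,s_n-s_{n+1})$ and
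$$-A^*p_n=(v_{n+1}-v_n,\,s_{n+1}-s_n,\,0).$$
This vector is within $\varepsilon_n\|u_{n+1}-u_n\|$ of $u_{n+1}-u_n$. So there is a self-adjoint $G_n$ with $\|G_n-I\|\le\varepsilon_n$ and $G_n(u_{n+1}-u_n)=-A^*p_n$, which is (3.1).

Since the signs of $s_n$ alternate,
$$t_{n+1}-t_n\ge\varepsilon_n\max\big\{\|v_{n+1}-v_n\|,\ \delta_n\|r_n\|\big\}. \tag{4.1}$$
It remains to choose the orbit $\{v_n\}$ so that the nondecreasing sequence $\{t_n\}$ is unbounded.

*Case* (i). Put $c_k=\varepsilon_{2^k}\max\{1,2^{k/2}\delta_{2^k}\}$ for $k\ge1$. By Cauchy's condensation test, $\sum c_k^2=\infty$. Thus there is a nonnegative sequence $(\xi_k)\in\ell^2$ with $\sum\xi_kc_k=\infty$. Take $X=Y=\ell^2$ with its standard basis $\{e_k\}_{k\ge1}$, and let
$$Be_k=2^{-k/2}e_k,\qquad Q_0=\{0\},\qquad v_1=\sum_k\xi_ke_k.$$
For $n\le2^k$, the $k$th coordinate of $v_n$ is $(1-2^{-k})^{n-1}\xi_k\ge\xi_k/4$. Consequently
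$$\|v_{n+1}-v_n\|\ge2^{-k}\xi_k/4,\qquad\|r_n\|\ge2^{-k/2}\xi_k/4.$$
By (4.1), the indices $2^{k-1}<n\le2^k$ increase $t_n$ by at least $\xi_kc_k/8$ in total. Hence $t_n\to\infty$.

*Case* (ii). Choose $n_1<n_2<\cdots$ with $\sqrt{n_k}\,\varepsilon_{n_k}\delta_{n_k}\ge8^k$. Let $h:\mathbb R\to[0,\infty)$ be the convex function that vanishes on $(-\infty,0]$, has slope $n_k^{-1/2}$ on $(4^{-k},4^{1-k})$ for $k\ge1$, and has slope $1$ on $(1,\infty)$. Take
$$X=\mathbb R,\quad Y=\mathbb R^2,\quad Bv=(v,0),\quad Q_0=\operatorname{epi}h,\quad v_1=1.$$
Then $v_{n+1}$ minimizes $(v-v_n)^2+h(v)^2$, and $P_{Q_0}Bv_n=(v_{n+1},h(v_{n+1}))$. Thus $\|r_n\|\ge h(v_{n+1})$, and
$$v_n=v_{n+1}+\sigma_nh(v_{n+1})\quad\text{for some }\sigma_n\in\partial h(v_{n+1}).$$
It follows that all $v_n$ are positive. By convexity $h(v_{n+1})\le\sigma_nv_{n+1}$, so $v_n\le(1+\sigma_n^2)v_{n+1}$.

Fix $k$. Whenever $v_{n+1}<4^{1-k}$ we have $\sigma_n^2\le1/n_k$. Induction on $n$ therefore gives $v_{n+1}\ge4^{1-k}(1+1/n_k)^{-n}$. For $n\le n_k$ this is at least $\frac43\,4^{-k}$, and hence
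$$\|r_n\|\ge\frac{4^{-k}}{3\sqrt{n_k}},\qquad1\le n\le n_k. \tag{4.2}$$
By (4.1) and monotonicity,
$$t_{n_k+1}\ge\tfrac13\,4^{-k}\sqrt{n_k}\,\varepsilon_{n_k}\delta_{n_k}\ge2^k/3,$$
so again $t_n\to\infty$. □

Table 1 compares the conditions for bounds of power type.

**Table 1** Conditions on $\alpha,\beta\ge0$ when $\varepsilon_n=n^{-\alpha}$ and $\delta_n=n^{-\beta}$

| Criterion | Range of exponents |
|---|---|
| Summable deviations, which lead to (1.2) | $\alpha>1$ |
| Exact range in Hilbert spaces | $\alpha>0$ and $\alpha+\beta>1/2$ |
| Exact range in finite dimension | $\alpha+\beta\ge1/2$ |

**Example 4.1** The iterates in Theorem 3.2 can have infinite length. Use the construction of case (ii) with $n_k=64^k$, $\varepsilon_n=0$ and $\delta_n=1/4$. Theorem 3.2 applies, so $\{u_n\}$ converges. Estimate (4.2) depends only on $h$, and it gives
$$\sum_{n\le n_k}\|u_{n+1}-u_n\|\ge\frac14\sum_{n\le n_k}\|r_n\|\ge\frac{2^k}{12}.$$

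**Example 4.2** In infinite dimension, the switching rule of [4, Remark 3.1] is no substitute for (1.4), even when $W_n=I$. The rule compares $\ell_n=\|u_{n+1}-u_n\|_{G_n}$ with a threshold $\bar\ell_n$, which we start at a finite value $\bar\ell_1\ge\ell_1$. If $\ell_n\le\bar\ell_n$, the next metric may be chosen freely and the threshold is multiplied by a fixed $\vartheta\in(0,1)$. Otherwise both are kept.

Let $L\ge104/\vartheta$ be an even integer. In $\ell^2$ with basis $e_0,e_1,\dots$, take
$$Q=\{0\},\qquad Ae_0=0,\qquad Ae_j=L^{-j/2}e_j\ \ (j\ge1),\qquad u_1=\sum_{j\ge1}\frac{1-L^{-j}}j\,e_j.$$
Each $G_n^{-1}$ will be one of the operators
$$D^{(k)}u=u+\tfrac12\big(\langle u,e_k\rangle e_0+\langle u,e_0\rangle e_k\big),\qquad k\ge1,$$
so (A1) holds. Whichever ones are used, $\langle u_n,e_j\rangle=(1-L^{-j})^n/j$ for $j\ge1$, and $\ell_n=\|A^*Au_n\|$.

The sequence $\ell_n$ decreases, and thus $\bar\ell_n\ge\vartheta\ell_n$ for all $n$. We have $\ell_{L^k}\ge L^{-k}/(4k)$. Using $e^{-x/2}\le8/x^2$ and $1/j\le(k+2-j)/(k+1)$ for the terms with $j\le k$, we also have
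$$\ell_{L^{k+1}/2}\le\sum_{j\ge1}\frac{L^{-j}}j\exp\Big(-\frac{L^{k+1-j}}2\Big)\le\frac{26}{kL^{k+1}}\le\vartheta\,\ell_{L^k}.$$
Hence the rule permits a change at some index in each interval $[L^k,L^{k+1}/2]$. Start with $D^{(1)}$ and switch to $D^{(k+1)}$ at such an index. Then $D^{(k)}$ is in use for $L^k/2<n\le L^k$, and these steps decrease $\langle u_n,e_0\rangle$ by at least $1/(16k)$. This coordinate never increases, so $\|u_n\|\to\infty$.

## 5 Concluding remarks

For consistent problems under the standard bounds (A1), we have determined how far the two metrics of a preconditioned CQ algorithm may deviate simultaneously from their references. In Hilbert spaces both $\varepsilon_n/\sqrt n$ and $\varepsilon_n\delta_n$ must be square summable. In finite dimension the first requirement disappears, and the second weakens to $\varepsilon_n\delta_n=O(n^{-1/2})$ with an arbitrary constant.

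Exactness refers to guarantees stated in terms of nonincreasing bounds $\varepsilon_n$ and $\delta_n$. A particular sequence of metrics that violates the conditions may still give convergence. The finite dimensional counterexample uses three variables, and we have not determined the exact condition for $\dim H_1=2$. The half-space relaxations of $C$ and $Q$ used for computation in [4] also remain to be studied with two variable metrics.
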